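# An Entropy Threshold for Polynomial Chaos Truncation in Stochastic LQ Control with Scalar Noise and a Simple Dominant Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the polynomial chaos expansion of the optimal stationary state of a stochastic linear–quadratic problem after $p$ disturbances causes a Wasserstein error $O(\rho^p)$, where $\rho$ is the closed-loop spectral radius. We ask when this order is attained. We consider scalar disturbances that excite a simple dominant pole ($d=1$) or a simple dominant conjugate pair ($d=2$). For discrete disturbances of finite entropy, the order is attained if the entropy rate of the dominant mode is below $d\log(1/\rho)$, and the error is $o(\rho^p)$ if it is above. The error is also $o(\rho^p)$ whenever the disturbance is not purely atomic. For scalar plants with $\rho\le1/6$ and disturbances uniform on $M>\rho^{-2}$ generic points, the exact geometric rate is $\max\{\rho^2,\sqrt{\rho/M}\}$. For fixed $s_0>1$ and small $\rho$, the same holds for all $M\ge\rho^{-s_0}$.

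## 1. INTRODUCTION

Ou et al. (2023) use Polynomial Chaos Expansions (PCE) to solve stochastic Linear–Quadratic (LQ) problems with non-Gaussian disturbances. They express the optimal stationary pair as a series with one term per past disturbance. Keeping $p$ terms gives a Wasserstein error $O(\rho^p)$, and this bound determines their PCE dimension. Its proof drives the full and the truncated series by the same disturbances. A different coupling might do better, since many disturbance sequences can lead to nearly the same state.

The closest work is by Barrera et al. (2026), who study the convergence of autoregressions in Wasserstein distance. For scalar Gaussian systems, the centered part of the error is of order $\rho^{2p}$. They ask when it decays faster than the mean, approach this through an "ergodic interpolation" condition, and give a Rademacher example in which it does not.

For finitely valued noise, the stationary law of a scalar system is self-similar. The dimension of such laws is governed by the entropy rate of Garsia (1963); see Hochman (2014) and Breuillard & Varjú (2019). From this literature we borrow the splitting of a law into random signs (Varjú, 2019) and the summation of local variances (Kittle & Kogler, 2024). A recent preprint proves the dimension formula on the line without any separation hypothesis (OpenAI, 2026). We do not use it. Our Lemma 4 also serves to avoid separation and may overlap with its methods, so we claim no priority for that lemma. Dimension alone does not answer our question: fair coin flips and the pole $1/2$ give a uniform stationary law, yet the error is of order $2^{-p}$.

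The goal of this paper is to determine the true truncation error. Our contributions are as follows:

(i) For scalar noise and a simple dominant mode, we show that an entropy threshold decides whether $\rho^p$ is the true order. Only the critical case and purely atomic noise of infinite entropy are excluded.

(ii) Above the threshold, we show that the distance of an optimal trajectory from the stationary law is determined, up to $o(\rho^k)$, by its mean. For this class of systems and up to the stated exclusions, this answers the question of Barrera et al. (2026).

(iii) For scalar plants with $\rho\le1/6$ and generic sampled noise, we bound the geometric rate and determine it in the ranges given in the abstract. Rates strictly between $\rho^2$ and $\rho$ occur.

Section 2 fixes the setting. Section 3 establishes the threshold, and Section 4 derives the exact rates. Section 5 gives examples and Section 6 concludes.

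## 2. Preliminaries

### 2.1 Problem Statement

Consider
$$X_{k+1}=AX_k+BU_k+EW_k,\qquad X_0=X_{\rm ini}\in\mathcal L^2(\mathbb R^{n_x}),$$
with stage cost $\mathbb E[X_k^\top QX_k+U_k^\top RU_k]$. Here $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. The scalar disturbances $W_k$ are i.i.d., independent of $X_{\rm ini}$, and have finite positive variance.

The optimal feedback is $U_k=KX_k+F\,\mathbb E[W]$, and $\tilde A=A+BK$ has spectral radius $\rho<1$. Put $\tilde W_j=W_j-\mathbb E[W]$ and
$$Z_p=\sum_{j=0}^{p-1}\tilde A^jE\tilde W_j,\qquad p\in\mathbb N\cup\{\infty\}.$$
By Lemma 4 and Theorem 2 of Ou et al. (2023), the optimal stationary law $\mu_X^\diamond$ is that of $\bar x+Z_\infty$, where $\bar x$ is its mean. Their truncated PCE is $\bar x+Z_p$. We study
$$e_p:=\mathcal W_2(Z_p,Z_\infty).$$
The error of the state-input pair lies between $e_p$ and $(1+\|K\|^2)^{1/2}e_p$.

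**Assumption 1 (Simple dominant mode).** We have $\rho>0$. The eigenvalues of $\tilde A$ of modulus $\rho$ are either one simple real eigenvalue $\lambda$, or two simple non-real eigenvalues $\lambda,\bar\lambda$. The left eigenvector $v$, with $v^\top\tilde A=\lambda v^\top$, satisfies $v^\top E\neq0$.

We normalize $v^\top E=1$. Set $d=1$, $\mathbb K=\mathbb R$ in the first case and $d=2$, $\mathbb K=\mathbb C\cong\mathbb R^2$ in the second. Let $\chi=\log(1/\rho)$. Assumption 1 holds throughout, and it gives $e_p\le\|Z_\infty-Z_p\|_{\mathcal L^2}\le C\rho^p$.

The symbols $c,C$ denote positive constants that may change from line to line. We write $\sim$ for equality in law, and $N$ for an independent standard Gaussian vector in $\mathbb K$.

### 2.2 Reduction to the Dominant Mode

Define
$$Y_p=v^\top Z_p=\sum_{j=0}^{p-1}\lambda^j\tilde W_j,\qquad S_p=\sum_{j=1}^p\lambda^{-j}\tilde W_j\sim\lambda^{-p}Y_p .$$
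For discrete $W$ with finite Shannon entropy $H(W)$, subadditivity defines the *entropy rate*
$$h=\lim_{p\to\infty}H(Y_p)/p=\inf_pH(Y_p)/p\le H(W).$$
Equality holds if distinct disturbance sequences give distinct values of $Y_p$. For given $W$, this is the case for all but countably many $\lambda$.

For a centered $\Xi\in\mathcal L^2(\mathbb K)$, taken independent of $S_p$, put
$$D(\Xi)=\lim_{p\to\infty}\mathcal W_2(S_p,S_p+\Xi).$$
The sequence is nonincreasing, since adding a common independent term cannot increase $\mathcal W_2$.

**Lemma 1 (Reduction).** We have $e_p\ge\|v\|^{-1}D(Y_\infty)\rho^p$. If $D(\Xi)=0$ for all centered $\Xi$, then
$$\mathcal W_2(Z_p+\tilde A^p\Theta,Z_\infty)=o(\rho^p)$$
for every centered $\Theta\in\mathcal L^2(\mathbb R^{n_x})$ independent of $Z_p$.

*Proof.* With an independent copy $Y_\infty'$, we have $\lambda^{-p}Y_\infty\sim S_p+Y'_\infty$. Applying $v^\top$ gives the first claim.

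Since $Z_\infty\sim Z_p+\tilde A^pZ_\infty'$, the triangle inequality reduces the second claim to $\mathcal W_2(Z_p+\tilde A^p\Theta,Z_p)=o(\rho^p)$. By Assumption 1, there is $\rho_1<\rho$ with
$$\|\tilde A^nx\|\le C\rho^n|v^\top x|+C\rho_1^n\|x\|,\qquad x\in\mathbb R^{n_x}.$$
Fix $L$ and discard the first $p-L$ terms of both sums. What remains is $\tilde A^{p-L}$ applied to $Z_L+\tilde A^L\Theta$ and to $Z_L$. Couple these two vectors so that their images under $v^\top$ are optimally coupled. This yields
$$\limsup_{p\to\infty}\rho^{-p}\mathcal W_2(Z_p+\tilde A^p\Theta,Z_p)\le C\,\mathcal W_2(S_L+v^\top\Theta,S_L).$$
Now let $L\to\infty$. ∎

### 2.3 Recap—Results from the Literature

Besides textbook facts, we use the following results.

- **(R1)** Let $\mathcal I$ be a closed ideal of $L^1(\mathbb R^d)$ whose Fourier transforms have no common zero other than the origin. Then $\mathcal I$ contains every function with integral zero (Rudin, 1962, Section 7.2).
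- **(R2)** For a finitely valued random vector $\Sigma$, let ${\rm mmse}(t)$ be the least mean square error in estimating $\Sigma$ from $\Sigma+\sqrt tN$. Then $\frac12\int_0^\infty{\rm mmse}(t)\,t^{-2}dt\le H(\Sigma)$ (Guo et al., 2005).
- **(R3)** The squared $\mathcal W_2$ distance of a law from that of $\tau N$ is at most $2\tau^2$ times its relative entropy with respect to the law of $\tau N$ (Talagrand, 1996).

For Section 4, consider maps $T_i(x)=\lambda x+a_i$ on $\mathbb R$, $i=1,\dots,M$. For a word $u$ of length $p$, let $T_u=T_{u_0}\circ\dots\circ T_{u_{p-1}}$. Suppose the maps are *exponentially separated*: for some $c>0$ and all large $p$, the $M^p$ points $T_u(0)$ are pairwise at least $c^p$ apart. Then the following hold.

- **(R4)** If $M\rho\ge1$, the equal-weight self-similar measure has an $\alpha$-Hölder distribution function for every $\alpha<1$ (Shmerkin, 2019, Theorem 6.2, applied to words of length two if $\lambda<0$).
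- **(R5)** The coding map $u\mapsto\sum_j\lambda^ja_{u_j}$ sends an ergodic shift-invariant measure of entropy $h'$ to a measure of dimension $\min\{1,h'/\chi\}$ (Jordan & Rapaport, 2021, Theorem 1.1).

## 3. The Entropy Threshold

### 3.1 Disturbances of Low Entropy

**Lemma 2 (Entropy is necessary).** Let $W$ be discrete with finite entropy. If $D(Y_\infty)=0$, then $h\ge d\chi$.

*Proof.* Let $\sigma_p$ and $\nu$ be the laws of $S_p$ and $Y_\infty$, and let $\gamma$ be the density of $\rho N$. The set
$$\mathcal I=\{g\in L^1(\mathbb K):\|\sigma_p*g\|_1\to0\}$$
is a closed ideal. It contains $\gamma-\gamma*\nu$, because $\|\gamma*(\sigma_p-\sigma_p*\nu)\|_1\le C\mathcal W_2(\sigma_p,\sigma_p*\nu)$.

For $t\ne0$, the numbers $\langle t,\lambda^j\rangle$ tend to zero and infinitely many of them are nonzero. The characteristic function of $W$ has modulus below one at small nonzero arguments. Hence $|\hat\nu(t)|<1$, and (R1) gives $\|\sigma_p*\nabla\gamma\|_1\to0$.

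Thus the score of $S_p+\rho N$ tends to zero in mean. The score is a conditional expectation of $-N/\rho$, so its fourth moments are bounded. Therefore the Fisher information of $S_p+\rho N$ tends to zero.

Let $H_c$ denote differential entropy. Fisher information decreases along the heat flow, so de Bruijn's identity yields
$$H_c(S_p+N)-H_c(S_p+\rho N)\to0.$$
Moreover, $S_{p+1}+N\sim\lambda^{-1}(S_p+\tilde W+\rho N)$ with independent summands. It follows that
$$H_c(S_{p+1}+N)\ge d\chi+H_c(S_p+\rho N)=d\chi+H_c(S_p+N)-o(1).$$
Summing over $p$ and using $H_c(S_p+N)\le H(Y_p)+H_c(N)$ proves the claim. ∎

### 3.2 Local Variance and Smoothing

**Definition 1 (Local variance).** For a random variable $Y$ in $\mathbb K$ and $r>0$, let
$$\mathcal V(Y;r)=\sup\ r^{-2}\,\mathbb E|Y'-Y''|^2\in[0,1].$$
The supremum runs over exchangeable pairs with $Y'\sim Y$ and $|Y'-Y''|\le r$.

Each such pair gives a *splitting*
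$$Y\sim\Upsilon+\epsilon\Delta,\qquad \Upsilon=\tfrac12(Y'+Y''),\quad\Delta=\tfrac12(Y'-Y''),$$
where $\epsilon$ is an independent fair sign. Since pairs can be mixed, $\mathcal V$ is concave in the law of $Y$.

**Lemma 3 (Smoothing).** Suppose there is $c_0>0$ such that, for every $k$, some $p\ge1$ satisfies
$$\sum_{\ell\ge p+k}\mathcal V(Y_p;\rho^\ell)\ge c_0p.\tag{1}$$
Then $D(\Xi)=0$ for every centered $\Xi\in\mathcal L^2(\mathbb K)$.

*Proof.* Step I)—Disjoint blocks. Fix $m\ge1$. Take $k\ge m$ and $p$ as in (1). Some residue class modulo $p+1$ carries at least $c_0/2$ of the sum. Finitely many $\ell$ in this class carry at least $c_0/4$. Their index blocks
$$I=\{\ell-m-p+1,\dots,\ell-m+1\}$$
are disjoint and lie beyond $k-m$.

The sum of $\lambda^{-j}\tilde W_j$ over the first $p$ indices of $I$ has the law of $\lambda^{m-\ell}Y_p$. The sum over the last $p$ indices has the law of $\lambda^{m-\ell-1}Y_p$. Choose one of these two sums by a fair coin. Split it by a pair attaining at least half of $\mathcal V(Y_p;\rho^\ell)$, and absorb the leftover term into $\Upsilon$. We obtain
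$$\sum_{j\in I}\lambda^{-j}\tilde W_j\sim\Upsilon+\epsilon\Delta,\qquad|\Delta|\le\rho^{m-1},\qquad\mathbb E|\Delta|^2\ge\tfrac18\rho^{2m}\mathcal V(Y_p;\rho^\ell).$$
For unit vectors $u$, we have $\langle u,z\rangle^2+\langle u,\lambda^{-1}z\rangle^2\ge c|z|^2$, since $\lambda$ is not real when $d=2$. The coin therefore ensures $\mathbb E[\Delta\Delta^\top]\succeq c_1\mathbb E|\Delta|^2\,{\rm Id}$, with $c_1>0$ depending only on $\lambda$.

Repeat this construction with ever larger $k$. It produces disjoint blocks with independent splittings $\Upsilon_i+\epsilon_i\Delta_i$ and $\sum_i\mathbb E|\Delta_i|^2=\infty$.

Step II)—Gaussian approximation. Fix $\tau>0$. Keep finitely many blocks such that $\Gamma_m=\sum_i\mathbb E[\Delta_i\Delta_i^\top]$ has trace in $[\tau^2/c_1,\tau^2/c_1+1]$. Then $\Gamma_m\succeq\tau^2{\rm Id}$.

Condition on all $\Upsilon_i,\Delta_i$ and on the unused disturbances. For large $n$, the variable $S_n$ is then a translate of $T=\sum_i\epsilon_i\Delta_i$. The conditional covariance $\hat\Gamma=\sum_i\Delta_i\Delta_i^\top$ satisfies
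$$\mathbb E\|\hat\Gamma-\Gamma_m\|_F^2\le\sum_i\mathbb E|\Delta_i|^4\le\rho^{2m-2}\operatorname{tr}\Gamma_m\to0\qquad(m\to\infty).$$
Let $\eta_m$ be the $\mathcal W_2$ distance between the conditional law of $T$ and $\mathcal N(0,\Gamma_m)$. Lindeberg's theorem and the convergence of second moments give $\eta_m\to0$ in probability. Since $\eta_m^2\le2\operatorname{tr}\hat\Gamma+2\operatorname{tr}\Gamma_m$ is bounded in $\mathcal L^2$, we also have $\mathbb E\eta_m^2\to0$.

Convexity of $\mathcal W_2^2$, the triangle inequality, and $\Gamma_m\succeq\tau^2{\rm Id}$ now give
$$D(\Xi)\le2(\mathbb E\eta_m^2)^{1/2}+\mathcal W_2(\tau N,\tau N+\Xi).$$
Letting $m\to\infty$ removes the first term.

Step III)—Wide Gaussians. Let $\Xi$ be bounded and centered, with an independent copy $\Xi'$. Relative entropy is at most the chi-square divergence, so (R3) gives
$$\mathcal W_2^2(\tau N,\tau N+\Xi)\le2\tau^2\big(\mathbb E\,e^{\langle\Xi,\Xi'\rangle/\tau^2}-1\big)=O(\tau^{-2});$$
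cf. Chen & Niles-Weed (2022). Thus $D(\Xi)=0$. The general case follows by approximation in $\mathcal L^2$. ∎

It remains to derive (1) from entropy. The difficulty is that the entropy could be spread over very many scales, each with very little variance. The next lemma rules this out by counting scales, in the spirit of Goemans' lemma on subset sums (Radzik, 1998).

**Lemma 4 (Entropy forces local variance).** Let $Y=\sum_{j<p}\lambda^jV_j$ with independent real $V_j$. Suppose each $V_j$ takes at most $M$ values, in a set of diameter at most $b$. Then, for all $\varepsilon>0$ and $L\in\mathbb N$,
$$H(Y)\le Ld\chi+C_1+\varepsilon p+C_2\sum_{\ell\ge L}\mathcal V(Y;\rho^\ell),$$
where $C_1=C_1(b,\rho)$ and $C_2=C_2(M,\varepsilon,\rho)$.

*Proof.* Write $\mathcal V_\ell=\mathcal V(Y;\rho^\ell)$. Let $\mathcal P_\ell$ be independent, uniformly translated cubic grids of mesh $\rho^\ell/2$. Let $H_\ell$ be the entropy of the cell of $\mathcal P_\ell$ containing $Y$, averaged over the translation. Then $H_L\le Ld\chi+C_1$, and $H_\ell=H(Y)$ for large $\ell$.

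Step I)—One scale. Let $Y',Y''$ be conditionally independent copies of $Y$, given $\mathcal P_\ell$ and the cell containing $Y$. This pair is admissible for $\mathcal V_\ell$ and independent of $\mathcal P_{\ell+1}$. Hence $\mathcal P_{\ell+1}$ separates the two points with probability
$$\theta\le C\rho^{-\ell}\,\mathbb E|Y'-Y''|\le C\mathcal V_\ell^{1/2}.$$
A coarse cell meets at most $C$ fine cells. Apply Fano's inequality, using the fine cell of $Y''$ as a guess for that of $Y'$. It gives
$$H_{\ell+1}-H_\ell\le C\theta^{1/2}\le C\mathcal V_\ell^{1/4}.\tag{2}$$

Step II)—Counting scales. We claim that, for every integer $m\ge1$,
$$\#\{\ell:\mathcal V_\ell>1/m\}\le CMp\log(m+1).\tag{3}$$
Let $\Sigma$ be the sum of $m$ independent copies of $Y$. It takes at most $(m+1)^{Mp}$ values, so $H(\Sigma)\le Mp\log(m+1)$.

Suppose $\mathcal V_\ell>1/m$, and put $r=\rho^\ell$. Mixing with the trivial pair gives an admissible pair with $\mathbb E|Y'-Y''|^2=r^2/m$. Split all $m$ copies accordingly. Revealing the $\Upsilon_i,\Delta_i$ to the estimator in (R2) can only decrease its error.

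Let $\gamma_t$ be the density of $\sqrt tN$. For a signal with law $P$, the observation has density $f_t=P*\gamma_t\le\gamma_t(0)$. The estimation error is
$$\frac12\iiint|x-x'|^2\,\frac{\gamma_t(y-x)\gamma_t(y-x')}{f_t(y)}\,dy\,dP(x)\,dP(x')\ \ge\ \frac14\iint|x-x'|^2e^{-|x-x'|^2/4t}\,dP(x)\,dP(x').$$
Apply this conditionally, and put $G=\sum_i(\epsilon_i-\epsilon_i')\Delta_i$ with independent fair signs $\epsilon_i'$. The summands of $G$ are independent, symmetric, and bounded by $r$. Thus $\mathbb E|G|^2=r^2/2$ and
$$\mathbb E|G|^4\le r^2\,\mathbb E|G|^2+3(\mathbb E|G|^2)^2=5r^4/4.$$
Using $e^{-x}\ge1-x$, we find for $t\ge r^2$ that
$${\rm mmse}(t)\ge\tfrac14\Big(\mathbb E|G|^2-\frac{\mathbb E|G|^4}{4t}\Big)\ge\tfrac3{64}r^2.$$
The interval $[r^2,r^2/\rho^2)$ therefore contributes at least $\frac3{128}(1-\rho^2)$ to the left side of (R2). These intervals are disjoint for different $\ell$, which proves (3).

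Step III)—Summation. By (3), for every $i_0\in\mathbb N$,
$$\sum_{\ell:\,\mathcal V_\ell\le2^{-i_0}}\mathcal V_\ell^{1/4}\le CMp\sum_{i\ge i_0}(i+2)2^{-i/4}.$$
Choose $i_0$ so that these scales contribute at most $\varepsilon p$ to the sum of (2). On all other scales, $\mathcal V_\ell^{1/4}\le2^{i_0}\mathcal V_\ell$. Summing (2) over $\ell\ge L$ completes the proof. ∎

### 3.3 Sharpness of the Truncation Bound

**Theorem 1 (Entropy threshold).** Let Assumption 1 hold.

(i) If $W$ is discrete with finite entropy and $h<d\log(1/\rho)$, then $c\rho^p\le e_p\le C\rho^p$ for all $p$.

(ii) Suppose $W$ is discrete with finite entropy and $h>d\log(1/\rho)$, or $W$ is not purely atomic. Then $e_p=o(\rho^p)$. Moreover, for every $X_{\rm ini}\in\mathcal L^2$, the optimal trajectory satisfies
$$\mathcal W_2(X_k^\diamond,\mu_X^\diamond)=\big\|\tilde A^k(\mathbb E[X_{\rm ini}]-\bar x)\big\|+o(\rho^k).$$

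*Proof.* Part (i) follows from Lemmas 1 and 2. For part (ii), we verify (1).

First let $W$ be discrete with $h-d\chi=4\delta>0$. For a finite set $\mathcal F$ of values, let $\zeta_j=W_j$ if $W_j\notin\mathcal F$, and let $\zeta_j$ be a dummy symbol otherwise. Choose $\mathcal F$ so large that $H(\zeta_0)<\delta$. Then
$$H(Y_p\mid\zeta_0,\dots,\zeta_{p-1})\ge p(h-\delta).$$
Each conditional law of $Y_p$ satisfies the hypotheses of Lemma 4, with $M=\#\mathcal F$ and $b=\operatorname{diam}\mathcal F$. Take $\varepsilon=\delta$ and $L=p+k$, average over the $\zeta_j$, and use the concavity of $\mathcal V$. For large $p$, this gives
$$C_2\sum_{\ell\ge p+k}\mathcal V(Y_p;\rho^\ell)\ge2\delta p-kd\chi-C_1\ge\delta p .$$
Thus (1) holds with $c_0=\delta/C_2$.

Next let the non-atomic part of $W$ have mass $\theta>0$, and take $p=1$. Cut the line into intervals of length $\rho^{k+1}$. Let $Y',Y''$ be conditionally independent copies of $\tilde W$ given its interval. Then $\mathbb P(Y'\ne Y'')\ge\theta$. For each $\ell\ge k+1$, keep this pair on the event $\rho^{\ell+1}<|Y'-Y''|\le\rho^\ell$, and replace $Y''$ by $Y'$ elsewhere. The new pair is admissible at scale $\rho^\ell$. Summing over $\ell$ gives (1) with $c_0=\rho^2\theta$.

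In both cases Lemmas 3 and 1 apply. The choice $\Theta=0$ gives $e_p=o(\rho^p)$. Finally,
$$X_k^\diamond-\bar x\sim Z_k+\tilde A^k(X_{\rm ini}-\bar x).$$
The squared $\mathcal W_2$ distance equals the squared distance of the means plus the squared distance of the centered laws. Taking $\Theta=X_{\rm ini}-\mathbb E[X_{\rm ini}]$ proves the last claim. ∎

The threshold involves only the dominant poles, whatever the state dimension. It also needs no Diophantine condition on these poles.

## 4. Exact Rates for Sampled Disturbances

We now quantify the gain for the noise model obtained from $M$ samples.

**Assumption 2 (Sampled disturbances).** We have $n_x=1$, $E=1$, and $0<\rho=|\lambda|\le1/6$. The disturbance is uniform on the entries of $a\in\mathbb R^M$, where $M\rho\ge1$.

"Almost every $a$" refers to Lebesgue measure. Such statements therefore hold almost surely for samples drawn from any density. Put
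$$s=\frac{\log M}{\log(1/\rho)},\qquad\kappa=\max\{\rho^2,\sqrt{\rho/M}\}=\rho^{\min\{2,(1+s)/2\}}.$$

Let $\mathbf e_1,\dots,\mathbf e_M$ be the unit vectors of $\mathbb R^M$. For a word $u$, define $\xi_u=\sum_j\lambda^j\mathbf e_{u_j}$. Up to centering, $Y_p=\langle a,\xi_u\rangle$ for a uniformly chosen word of length $p$. If $u,u'$ first differ at position $j$, then
$$\|\xi_u-\xi_{u'}\|_\infty\ge\rho^j\big(1-\tfrac\rho{1-\rho}\big)\ge\tfrac45\rho^j.\tag{4}$$

Let $\mathbb E_a$ denote integration in $a$ against a product of Fejér densities. This weight is bounded, positive almost everywhere, and can be scaled so that
$$|\mathbb E_ae^{i\langle a,z\rangle}|\le\mathbf 1\{\|z\|_\infty\le1\}.\tag{5}$$

### 4.1 Distribution Functions

Let $\mathsf F_p,\mathsf F$ be the distribution functions of $Y_p,Y_\infty$, and let $\varphi_p,\varphi$ be their characteristic functions. Put $g_p=\mathsf F_p-\mathsf F$. The next proof combines Fourier averaging (Kaufman, 1968) with a variance argument of the kind used for pair correlations (Rudnick & Sarnak, 1998).

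**Lemma 5 (Error of the distribution function).** Under Assumption 2, $\|g_p\|_2^{1/p}\to\kappa$ for almost every $a$.

*Proof.* For non-constant $a$, the quantity $|1-\varphi(t)|$ is comparable to $\min\{t^2,1\}$. Near zero this follows from the variance. Away from zero, one factor of $\varphi(t)=\prod_j\mathbb E\,e^{i\lambda^jt\tilde W}$ has its argument in a fixed small annulus, and thus has modulus at most $1-c$. Plancherel's theorem gives
$$\|g_p\|_2^2\asymp\int|\varphi_p(t)|^2\min\{\rho^{4p}t^2,t^{-2}\}\,dt,\tag{6}$$
with constants that depend on $a$ but not on $p$.

Step I)—Upper bound. By (4) and (5),
$$\mathbb E_a|\varphi_p(t)|^2\le C\max\{(1+|t|)^{-s},M^{-p}\},\tag{7}$$
including for $p=\infty$. Splitting the integral in (6) at $|t|=\rho^{-p}$ shows that its mean is at most $Cp\kappa^{2p}$. By the Borel–Cantelli lemma, it is eventually at most $p^3\kappa^{2p}$ for almost every $a$.

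Step II)—Lower bound. A fixed neighborhood of zero contributes $c\rho^{4p}$ to (6). Next put
$$T=p^2\rho^{-p},\qquad\Phi_p=M^p\int_1^2|\varphi_p(Tt)|^2dt.$$
Then $\|g_p\|_2^2\ge cp^{-2}(\rho/M)^p\Phi_p$. It suffices to prove $\Phi_p\to1$ almost everywhere.

Group pairs of words by their difference $\delta=(\mathbf e_{u_j}-\mathbf e_{u_j'})_{j<p}$. This difference arises from $n(\delta)=M^{\#\{j:\delta_j=0\}}$ pairs. Put $z(\delta)=\sum_j\lambda^j\delta_j$. The term $\delta=0$ contributes exactly one to $\Phi_p$. Using (5) and $2n(\delta)n(\delta')\le n(\delta)^2+n(\delta')^2$, we get
$$\mathbb E_a|\Phi_p-1|^2\le M^{-2p}\sum_{\delta\ne0}n(\delta)^2\sum_{\delta'\ne0}|\Omega_{\delta,\delta'}|,$$
where
$$\Omega_{\delta,\delta'}=\{(t,t')\in[1,2]^2:\|tz(\delta)-t'z(\delta')\|_\infty\le1/T\}.$$
Distinct differences have values of $z$ at least $\frac35\rho^{p-1}>2/T$ apart in the maximum norm. Hence, for fixed $\delta$, the sets $\Omega_{\delta,\delta'}$ are disjoint.

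Let $j$ be the first position with $\delta_j\ne0$, and choose a coordinate $i$ with $\delta_{j,i}\ne0$. Then $\frac45\rho^j\le|z_i(\delta)|\le\frac65\rho^j$. If $\Omega_{\delta,\delta'}$ is nonempty, then $|z_i(\delta')|\le3\rho^j$. This forces $\delta'_{l,i}=0$ for $l<j$, so $z_i(\delta')$ has at most $3^{p-j}$ possible values. Each value confines $t$, for given $t'$, to an interval of length at most $3p^{-2}\rho^{p-j}$. Thus
$$\sum_{\delta'}|\Omega_{\delta,\delta'}|\le3p^{-2}(3\rho)^{p-j}.$$
The sum of $n(\delta)^2$ over differences with this first position $j$ is at most $M^{2j}(2M^2-M)^{p-j}$. Since $3\rho(2-1/M)<1$, we conclude that
$$\mathbb E_a|\Phi_p-1|^2\le3p^{-2}\sum_{j<p}\big(3\rho(2-1/M)\big)^{p-j}\le Cp^{-2}.$$
This is summable, so $\Phi_p\to1$ almost everywhere. ∎

### 4.2 Continuous Densities

To pass from $g_p$ to the Wasserstein distance without loss, we need a continuous density. The first case below is standard. The second adapts the moment method of Berman (1973).

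**Lemma 6 (Continuity).** Under Assumption 2, $Y_\infty$ has a continuous density for almost every $a$ in each of the following cases:

(a) $s>2$;

(b) $s\ge s_0>1$ and $\rho\le\rho_0$, where $\rho_0>0$ depends only on $s_0$.

*Proof.* In case (a), (7) gives $\mathbb E_a\int|\varphi|\,dt<\infty$.

In case (b), put $q=(1+s_0)/2$ and fix an even $k$ with $k(1-1/q)\ge4$. Let $f_\ell$ be the Littlewood–Paley piece of the law of $Y_\infty$ with frequencies $2^{\ell-1}\le|t|\le2^{\ell+1}$.

Let $\xi^1,\dots,\xi^k$ be the vectors of independent uniform infinite words. Let $d_i$ be the Euclidean distance from $\xi^i$ to the affine hull of its predecessors. Write $\int f_\ell^k$ as an integral over frequencies with $\sum_it_i=0$. By (5), only frequencies with $|\sum_it_i\xi^i|\le\sqrt M$ contribute to its mean. By the Gram determinant formula, they have volume at most $C\prod_{i\ge2}d_i^{-1}$. Therefore
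$$\mathbb E_a\|f_\ell\|_k^k\le C\,\mathbb E\Big[\mathbf 1_{\mathcal A_\ell}\prod_{i=2}^kd_i^{-1}\Big].\tag{8}$$
Here $\mathcal A_\ell$ is the event that $|\sum_i\theta_i\xi^i|\le\sqrt M\,2^{1-\ell}$ for some $\theta$ with all $1\le|\theta_i|\le4$.

We use the following fact twice. At most $k/\eta^2$ of the vectors $\mathbf e_m$ have a projection of length at least $\eta$ onto a given subspace of dimension at most $k$. Indeed, the squared lengths sum to the dimension.

Step I)—Distances. Condition on $\xi^1,\dots,\xi^{i-1}$. If $d_i\le\rho^n/4$, then for each $j\le n$, the $j$-th digit vector of $\xi^i$ lies within $1/2$ of a subspace of dimension at most $k$. This subspace is determined by the earlier digits. At most $2k$ symbols qualify, so the conditional probability is at most $(2k/M)^{n+1}$. If $\rho$ is so small that $2k\rho^{s_0-q}<1$, successive conditioning gives $\mathbb E\prod_id_i^{-q}<\infty$.

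Step II)—Near relations. Let $4k\rho/(1-\rho)\le1/4$. For large $\ell$, let $n$ be maximal with $\sqrt M\,2^{1-\ell}\le\rho^n/4$. On $\mathcal A_\ell$, for each $j\le n$,
$$\Big|y+\sum_i\theta_i\mathbf e_{u_j^i}\Big|\le\tfrac12,$$
where $y$ lies in the span of the $k$ vectors truncated before position $j$. In particular, $|y|\le4k+1$.

If a symbol $m$ occurs exactly once among $u_j^1,\dots,u_j^k$, then $|y_m|\ge1/2$. The projection of $\mathbf e_m$ onto that span then has length at least $1/(8k+2)$. So every symbol at position $j$ is repeated or belongs to a set of at most $C_k$ symbols determined by the earlier digits.

This has conditional probability at most $C_k'M^{-k/2}$, which is at most $\rho^{k/2}$ for small $\rho$. Hence $\mathbb P(\mathcal A_\ell)\le C2^{-\ell k/2}$.

Hölder's inequality in (8) now gives $\mathbb E_a\|f_\ell\|_k^k\le C2^{-2\ell}$. Bernstein's inequality $\|f_\ell\|_\infty\le C2^{\ell/k}\|f_\ell\|_k$ then gives $\mathbb E_a\|f_\ell\|_\infty\le C2^{-\ell/k}$. Thus $\sum_\ell f_\ell$ converges uniformly for almost every $a$. ∎

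### 4.3 Wasserstein Rates

Comparisons of $\mathcal W_2$ with weighted negative Sobolev norms are known (Peyre, 2018). Here the density vanishes on part of the support, and that part requires a separate argument.

**Theorem 2 (Exact rate).** Under Assumption 2, almost every $a$ satisfies
$$\kappa\le\liminf_{p\to\infty}e_p^{1/p}\le\limsup_{p\to\infty}e_p^{1/p}\le\sqrt{\rho\kappa}.\tag{9}$$
For almost every $a$ for which $Y_\infty$ has a continuous density,
$$\lim_{p\to\infty}e_p^{1/p}=\max\{\rho^2,\sqrt{\rho/M}\}.\tag{10}$$
In particular, (10) holds for almost every $a$ if $M>\rho^{-2}$, or if $M\ge\rho^{-s_0}$ with $s_0>1$ and $\rho\le\rho_0(s_0)$.

*Proof.* By (4), for distinct words of length $p$, the event $|\langle a,\xi_u-\xi_{u'}\rangle|\le\varepsilon$ has probability at most $C\varepsilon\rho^{-p}$ under our weight. Take $\varepsilon=(\rho/(2M^2))^p$ and sum over all pairs. The Borel–Cantelli lemma gives exponential separation for almost every $a$.

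Fix such an $a$ that also satisfies Lemma 5. Center its entries, so that $Y_\infty$ has the self-similar law of the maps $T_i$.

Step I)—General bounds. Let $\psi=|\mathsf F_p^{-1}-\mathsf F^{-1}|$ be the distance between the quantile functions, so that $e_p^2=\int_0^1\psi^2$. If $|Y_\infty|\le b$, then $|Y_p-Y_\infty|\le b\rho^p$, and hence $\psi\le b\rho^p$.

Let $\mathcal R$ be the region between the graphs of $\mathsf F_p$ and $\mathsf F$. Its vertical sections have length $|g_p(x)|$, and its horizontal sections have length $\psi(w)$. Thus
$$e_p^2\le b\rho^p\|g_p\|_1\le C\rho^p\|g_p\|_2.$$
By (R4), $|w-\mathsf F(x)|\le C\psi(w)^\alpha$ on $\mathcal R$ for every $\alpha<1$. Therefore
$$\tfrac12\|g_p\|_2^2=\iint_{\mathcal R}|w-\mathsf F(x)|\,dx\,dw\le C\int_0^1\psi^{1+\alpha}\le Ce_p^{1+\alpha}.$$
Lemma 5 and $\alpha\to1$ give (9).

Step II)—A weighted energy. Now let $f$ be a continuous density of $Y_\infty$. Define
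$$\Psi_r(g,f)=\max_{|y|\le r}(2gy-fy^2),\qquad\mathcal E_p=\int\Psi_{\rho^p}(g_p(x),f(x))\,dx<\infty.$$
Let $\psi^*$ be the uncentered maximal function of $\psi$. Then $\psi^*\le b\rho^p$, and the maximal theorem gives $\int\psi^*(\mathsf F(x))^2f(x)\,dx\le C_0e_p^2$. Also,
$$e_p^2=\iint_{\mathcal R}\psi(w)\,dx\,dw\le\int|g_p(x)|\,\psi^*(\mathsf F(x))\,dx.$$
Choosing $y=c\operatorname{sgn}(g_p)\,\psi^*\!\circ\mathsf F$ with $c=\min\{1/b,1/C_0\}$ yields
$$\mathcal E_p\ge c\,e_p^2.\tag{11}$$

Step III)—Few words meet the zeros of the density. Let $\Lambda$ be the support of $Y_\infty$, and let $O=\{f>0\}\subset\Lambda$. For every $k$,
$$f=(M\rho)^{-k}\sum_{|u|=k}f\circ T_u^{-1},\tag{12}$$
so $T_uO\subset O$ for every word $u$.

Fix an interval $I\subset O$. Each $x\in\Lambda$ lies in some $T_u\Lambda$ with $|u|=k$. It is therefore within $C\rho^k$ of the interval $T_uI\subset O$, whose length is $\rho^k|I|$. Hence $\Lambda\setminus O$ is uniformly porous, and its Hausdorff dimension is less than one.

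The infinite words coding points of $\Lambda\setminus O$ form a closed set. The shift maps this set into itself, because $T_iO\subset O$. By (R5), every ergodic measure on it has entropy at most $\chi\dim(\Lambda\setminus O)$. By the variational principle, its topological entropy is less than $\chi$.

Call a finite word *bad* if it is a prefix of one of these infinite words, and *good* otherwise. We can fix an even $k$ with at most $\frac12\rho^{-k}$ bad words of length $k$. For every good word $u$ of length $k$, the compact set $T_u\Lambda$ lies in $O$. Thus $f\ge c>0$ on a neighborhood of it.

Step IV)—Recursion. Self-similarity gives
$$g_p=M^{-k}\sum_{|u|=k}g_{p-k}\circ T_u^{-1}.$$
Write $g_p=g'+g''$, collecting the good and the bad words, respectively.

The function $\Psi_r$ is subadditive and positively homogeneous in $(g,f)$, and nonincreasing in $f$. Its definition also gives
$$\Psi_r(g,f)\le\frac{g^2}f,\qquad\Psi_r(g,f/2)\le2\Psi_r(g,f),\qquad\Psi_{\rho^p}(g,\rho^{-k}f)=\rho^k\Psi_{\rho^{p-k}}(g,f).$$

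The function $g_{p-k}$ vanishes outside the $b\rho^{p-k}$-neighborhood of $\Lambda$. For large $p$, therefore, $g'$ is supported where $f\ge c$, and
$$\int\Psi_{\rho^p}(g',f/2)\le C\|g_{p-k}\|_2^2.$$
For $g''$, use (12) and subadditivity. Each bad word contributes at most $2M^{-k}\rho^{2k}\mathcal E_{p-k}$ to $\int\Psi_{\rho^p}(g'',f/2)$. Altogether,
$$\mathcal E_p\le C\|g_{p-k}\|_2^2+(\rho/M)^k\mathcal E_{p-k}.$$
Since $\rho/M\le\kappa^2$, iteration and Lemma 5 give $\limsup_p\mathcal E_p^{1/p}\le\kappa^2$. Together with (9) and (11), this proves (10). The last assertion follows from Lemma 6. ∎

When (10) holds, the least number of disturbances needed for accuracy $\delta\to0$ is asymptotic to $\log\delta/\log\kappa$. This is the fraction $\max\{1/2,\,2/(1+s)\}$ of the number prescribed by the bound $C\rho^p$.

## 5. Examples

The reactor of Ou et al. (2023) has closed-loop poles of about $0.642$ and $0.155$. The entries of $\tilde A$ and $E$ are positive, so Assumption 1 holds. The threshold is $\chi\approx0.443$. For their uniform disturbance, Theorem 1 gives $e_p=o(\rho^p)$. For a two-point disturbance with probabilities $0.1$ and $0.9$, we have $h\le H(W)\approx0.325$, and the order $\rho^p$ is attained.

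Next consider $X_{k+1}=X_k+U_k+W_k$ with $R=1$ and $Q>0$. The closed-loop pole $\lambda\in(0,1)$ solves $\lambda+1/\lambda=2+Q$. Let $W=\pm1$ with equal probabilities.

- If $Q>1/2$, then $\lambda<1/2$, and the order $\rho^p$ is attained.
- If $Q<1/2$ is rational or transcendental, then $e_p=o(\rho^p)$. Indeed, two sequences giving the same $Y_p$ would make $\lambda$ an algebraic unit, and hence $Q$ an algebraic integer. Thus $h=\log2>\chi$.
- If $Q=\sqrt5-2<1/2$, then $1/\lambda$ is the golden ratio. Here $h<\chi$ (Garsia, 1963), so the order $\rho^p$ is attained again.

Finally, $Q=25/6$ gives $\rho=1/6$. For disturbances uniform on $M$ generic points, Theorems 1 and 2 give the following rates.

| $M$ | Geometric rate of $e_p$ |
|---|---|
| $2\le M\le6$ | $1/6$ |
| $7\le M\le36$ | between $(6M)^{-1/2}$ and $(216M)^{-1/4}$ |
| $37\le M\le215$ | $(6M)^{-1/2}$ |
| $M\ge216$ | $1/36$ |

## 6. Conclusions

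For scalar noise and a simple dominant mode, the sharpness of the standard PCE truncation bound depends on how the noise entropy rate compares with the contraction of that mode. Above the threshold, the mean alone determines the distance of an optimal trajectory from stationarity up to $o(\rho^k)$. For scalar plants with $\rho\le1/6$ and generic sampled noise, we obtained the exact rate in the ranges of Theorem 2.

Theorem 1 does not cover the critical case $h=d\chi$, purely atomic noise of infinite entropy, or several dominant modes. For $\rho^{-1}<M\le\rho^{-2}$ outside case (b) of Lemma 6, we have proved only (9) unconditionally. Formula (10) holds there provided the density is continuous.
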